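# A Black-Box Reduction from LDA to Single-Topic Inference with Optimal Corpus Size

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that every statistical problem that can be solved from single-topic documents can also be solved from LDA (Latent Dirichlet Allocation) documents, and we determine the price. Let $\theta$ be the sum of the Dirichlet parameters, assumed known and fixed, and let $\ell$ be the document length. If a test or an estimator needs $n$ single-topic documents and tolerates an $\varepsilon$ fraction of noise, then $O(n(\ell+\ell^{4\theta}/\varepsilon))$ LDA documents suffice. If it tolerates no noise, then $O(\ell n+\ell^{4\theta}n^2)$ suffice. Topic reconstruction transfers in any metric, with logarithmic losses. The topics are arbitrary, and the bounds depend neither on their number nor on the size of the vocabulary. The factor $\ell^{4\theta}/\varepsilon$ and the square are both optimal. The reduction is statistical. It builds a signed distribution over single-topic corpora and calls the given algorithm exponentially many times, and we prove that a black-box reduction with such guarantees has to do so.

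## 1 Introduction

Latent Dirichlet Allocation (Blei *et al.*, 2003) explains a corpus by $K$ hidden topics, each a probability distribution over $m$ words. Every document draws its own topic proportions from a Dirichlet distribution, and then draws its $\ell$ words independently from the resulting mixture. In the simpler *single topic allocation* model (STA), a document picks one topic and takes all of its words from it. Reasoning about STA is much easier. For instance, two words that share no topic never meet in an STA document, while in LDA they do.

Almanza *et al.* (2018) put forward the thesis that the simpler model is nevertheless all one needs: algorithms should be designed for STA and carried over to LDA by a reduction. Their starting point is an identity of Chierichetti *et al.* (2018) that computes the STA document distribution from the LDA one. They prove that, for documents of at most two words, the identity is stable under entrywise errors. They then exhibit an STA algorithm for separable topics, in the sense of Arora *et al.* (2012), that withstands such errors.

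In this paper we ask whether the thesis holds in general. Suppose that someone hands us an arbitrary STA algorithm, for an arbitrary question about the topics, that works with $n$ documents. How many LDA documents does the same question require?

Earlier reductions do not answer this, because they act on distributions and not on corpora. The moment corrections of Anandkumar *et al.* (2012) cover three words. The closest work is that of Do *et al.* (2025), who invert the identity for every $\ell$. They bound the total variation distance between two STA distributions by a multiple of the distance between the corresponding LDA distributions, with a multiplier that grows exponentially in $\ell$. Nguyen & Ho (2026) use the same correspondence to treat an unknown concentration. These two papers obtain estimators by first estimating the whole document distribution, which takes a corpus that grows with the vocabulary. An STA algorithm may well succeed with far fewer documents. It may also rely on features, such as exact zeros, that any approximation destroys.

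Our main result answers the question. Let $\theta$ be the sum of the Dirichlet parameters. In symmetric LDA $\theta=K\alpha$, so the customary choice $\alpha=O(1/K)$ makes $\theta$ a constant. Put

$$\Lambda=\prod_{i=1}^{\ell-1}\Big(1+\frac{2\theta}{i}\Big)\le\min\big\{(e\ell)^{2\theta},\,(1+2\theta)^{\ell-1}\big\}.$$

We prove that

$$B=O\Big(\ell+\frac{\Lambda^2}{\varepsilon}\Big)\tag{1}$$

LDA documents are worth at least one STA document contaminated with probability $\varepsilon$, and that this exchange rate holds for corpora of every size. A test or an identification algorithm for $n$ such STA documents becomes one for $nB$ LDA documents, with at most four times the error probability. An estimator keeps its mean, and its mean squared error does not increase. Under every prior, the LDA corpus carries at least as much information about every function of the topics. Approximate reconstruction, in any metric, transfers up to logarithmic factors. Neither $K$ nor $m$ appears in (1), and nothing is assumed about the topics.

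An algorithm that reads $n$ documents hardly notices contamination at rate $1/(100n)$. Hence *every* STA algorithm transfers, at a quadratic cost. A related consequence is that, for fixed $\ell$, all Dirichlet concentrations, and many other priors, give the same sample complexity up to a constant factor, for all identification problems at once.

We complement this with three lower bounds. The factor $1/\varepsilon$, and with it the square, is needed already for reconstructing two topics. The factor $\Lambda^2=\Theta(\ell^{4\theta})$ is needed for every fixed $\theta$. Finally, no procedure can turn a vocabulary-independent number of LDA documents into an actual STA corpus. Indeed, a black-box reduction that uses so few documents must call the STA algorithm $e^{\Omega(n)}$ times.

The last bound explains the shape of our reduction. Since STA documents cannot be sampled, we produce a random *signed* distribution over documents. It has the right mean, and no statistic fluctuates more under it than it does on a real sample. Undoing noise with signed weights is a familiar idea (Natarajan *et al.*, 2013; Temme *et al.*, 2017). So is the passage from one document to $n$, which is a form of the tensorization of the *less noisy* order (Körner & Marton, 1977; Polyanskiy & Wu, 2017; Makur & Polyanskiy, 2018). The difficulty here is that the map from LDA to STA is a polynomial of degree $\ell$ whose coefficients have exponentially large total size. We expand its natural unbiased estimator around the unknown true distribution. After cancellations, the term of order $k$ is dominated by another LDA model, with the same topics and $2k$ times the Dirichlet parameters. This yields the polynomial rate (1), and also tells us which contamination to use.

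After fixing notation in § 2, we construct the signed distribution in § 3 and use it to transfer algorithms in § 4. The lower bounds are in § 5. All proofs are in Appendix A.

## 2 Preliminaries

The vocabulary $\mathcal V$ has $m$ words, and documents are elements of $\mathcal V^\ell$ with $\ell\ge2$. A *model* consists of topics $T_1,\dots,T_K$ and Dirichlet parameters $\alpha_1,\dots,\alpha_K>0$ with sum $\theta$. Its LDA document distribution is $\mathcal D$. Its STA distribution is $\mathcal S=\sum_\tau(\alpha_\tau/\theta)\,T_\tau^{\otimes\ell}$. Our reduction is told $\theta$, but not $K$ or the individual $\alpha_\tau$. Our lower bounds hold for symmetric models, where STA picks a topic uniformly.

Let $\mathcal D^{(s)}$ be the LDA distribution with the same topics and parameters $s\alpha_1,\dots,s\alpha_K$. For $0<\varepsilon\le1/2$, define the *background* and the *contaminated STA distribution* by

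$$\mathcal R=\sum_{k\ge1}2^{-k}\,\mathcal D^{(2k)},\qquad \mathcal Q=(1-\varepsilon)\,\mathcal S+\varepsilon\,\mathcal R .$$

A *problem* is a class of models with common $\mathcal V,\ell,\theta$, together with a target $\omega$ for each model. In an *identification* problem the target must be returned exactly. Testing is the case of two targets.

An STA algorithm is *$\varepsilon$-tolerant* if, for every model in the class, it fails with probability at most $1/50$ on independent documents from $\mathcal Q$. This asks less than robustness in the sense of Huber (1964), where $\mathcal R$ could be any distribution.

We write $(x)_j=x(x+1)\cdots(x+j-1)$, and $\langle f,\mu\rangle=\sum_d f(d)\mu(d)$ for a function $f$ and a signed measure $\mu$.

## 3 A Reduction from LDA Corpora to STA Corpora

We need a convenient way of gluing pieces of independent documents together.

**Definition 1.** *Consider real polynomials in commuting variables $x_{i,w}$, for $i\in[\ell]$ and $w\in\mathcal V$, subject to $x_{i,w}x_{i,w'}=0$ for all $i,w,w'$. For a document $d$ and $J\subseteq[\ell]$, let $d_J=\prod_{i\in J}x_{i,d(i)}$. For a signed measure $\mu$ on documents, let $\mu_J=\sum_d\mu(d)\,d_J$. For a polynomial $P$, let $[P]$ be its part of degree $\ell$, regarded as a signed measure on documents.*

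Thus $\mu_J$ is the marginal on the positions $J$. For example, if $\ell=3$ then $\mathcal S_{\{1,3\}}\mathcal S_{\{2\}}$ is the law of a document whose outer words come from one STA document and whose middle word comes from another. A product of more than $\ell$ polynomials without constant term vanishes, so all power series below are finite sums.

The next lemma is the Markov–Krein identity (Cifarelli & Regazzini, 1990) in this notation. Expanding it gives the formulas of Chierichetti *et al.* (2018) and Do *et al.* (2025).

**Lemma 2.** *Let $F=\sum_J(\theta)_{|J|}\mathcal D_J$. For every $s>0$,*

$$F^s=\sum_J(s\theta)_{|J|}\,\mathcal D^{(s)}_J,\qquad \log F=\theta\sum_{J\ne\emptyset}(|J|-1)!\;\mathcal S_J .\tag{2}$$

*In particular:*

(a) *The coefficients of $F^{-s}$ are bounded in absolute value by those of $F^s$.*

(b) *$\mathcal D=\sum_{\pi}\frac{\theta^{c(\pi)}}{(\theta)_\ell}\prod_{J}\mathcal S_J$, where $\pi$ ranges over the permutations of $[\ell]$ and $J$ over the $c(\pi)$ cycles of $\pi$.*

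(c) *A sample from $\mathcal D^{(2k)}$ can be generated from $\min\{2k,\ell\}$ samples from $\mathcal D$, knowing only $\theta$.*

By (2), $\mathcal S=[\log F]/(\theta(\ell-1)!)$. Given LDA documents $X^1,\dots,X^b$ with $b\ge\ell$, the polynomials $G_i=\sum_J(\theta)_{|J|}X^i_J$ are independent and have mean $F$. The series of the logarithm therefore gives an unbiased estimator of $\mathcal S$:

$$\widehat{\mathcal S}=\frac1{\theta(\ell-1)!}\sum_{k=1}^{\ell}\frac{(-1)^{k-1}}{k}\binom bk^{-1}\sum_{I\subseteq[b],\,|I|=k}\Big[\prod_{i\in I}(G_i-1)\Big].\tag{3}$$

Bounding the terms of (3) separately loses an exponential factor. The following lemma captures the cancellations among them. Let $\Lambda_k=\prod_{i=1}^{\ell-1}(1+2k\theta/i)$, so that $\Lambda_1=\Lambda$.

**Lemma 3** (Variance of the Inversion)**.** *The measure $\widehat{\mathcal S}$ has total mass one and mean $\mathcal S$. For every $f:\mathcal V^\ell\to\mathbf R$,*

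$$\operatorname{Var}\langle f,\widehat{\mathcal S}\rangle\le\sum_{k=1}^{\ell}4\Lambda_k^2\binom bk^{-1}\langle f^2,\mathcal D^{(2k)}\rangle .$$

Next we choose $b$ so that the right-hand side is absorbed by the background.

**Lemma 4.** *If $b=\lceil1300(\ell+\Lambda^2/\varepsilon)\rceil$, then $4\Lambda_k^2\binom bk^{-1}\le\varepsilon\,2^{-k-1}$ for all $k\in[\ell]$.*

From now on $b$ has this value, and $B=b+\ell$. Given $B$ LDA documents, we use $b$ of them to compute $\widehat{\mathcal S}$. We use the others to draw a document $Z$ from $\mathcal R$, by Lemma 2(c). With $\delta_Z$ the point mass at $Z$, set

$$\widehat{\mathcal Q}=(1-\varepsilon)\,\widehat{\mathcal S}+\varepsilon\,\delta_Z .\tag{4}$$

A *batch* of $nB$ LDA documents gives $n$ independent copies of $\widehat{\mathcal Q}$. Their product $\widehat{\mathcal P}=\widehat{\mathcal Q}_1\otimes\dots\otimes\widehat{\mathcal Q}_n$ is a signed measure on corpora of $n$ documents. As far as two moments can tell, it is at least as good as a real corpus.

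**Theorem 5** (Signed Simulation)**.** *The measure $\widehat{\mathcal P}$ has total mass one. For every model and every real function $f$ of $n$ documents,*

$$\mathbf E\,\langle f,\widehat{\mathcal P}\rangle=\langle f,\mathcal Q^{\otimes n}\rangle,\qquad \mathbf E\,\langle f,\widehat{\mathcal P}\rangle^2\le\langle f^2,\mathcal Q^{\otimes n}\rangle .$$

## 4 From STA Algorithms to LDA Algorithms

To use an STA algorithm, we run it on every corpus in the support of $\widehat{\mathcal P}$ and hold a vote, in which some ballots have negative weight.

---

**Algorithm 1** The reduction for identification problems.

**Require:** $\theta$, $\varepsilon$, an algorithm $\mathcal A$ that reads $n$ documents, and $nB$ LDA documents.

1. Split the LDA documents into $n$ groups of size $B$.
2. Compute $\widehat{\mathcal Q}_1,\dots,\widehat{\mathcal Q}_n$ by (3) and (4), and let $\widehat{\mathcal P}$ be their product.
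3. Draw the coins of $\mathcal A$ once. For each corpus $\mathcal C$ in the support of $\widehat{\mathcal P}$, give $\widehat{\mathcal P}(\mathcal C)$ votes to the answer $\mathcal A(\mathcal C)$.
4. Return an answer with the largest total.

---

**Theorem 6** (Main Result)**.** *Consider any problem, and recall that $B=O(\ell+\Lambda^2/\varepsilon)$ with an absolute constant. The first two statements hold for each model separately.*

(a) *If $\mathcal A$ identifies the target from $n$ samples of $\mathcal Q$ with error probability $\beta$, then Algorithm 1 identifies it from $nB$ LDA documents with error probability at most $4\beta$.*

(b) *If $\mathcal A$ estimates a target in a Hilbert space from $n$ samples of $\mathcal Q$, then the LDA estimator $\sum_{\mathcal C}\widehat{\mathcal P}(\mathcal C)\mathcal A(\mathcal C)$ has the same mean and no larger mean squared error.*

(c) *Let a variable $U$ and the model have any joint distribution, and let the documents be drawn given the model. Then the mutual informations satisfy*

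$$I(U;\ nB\text{ samples of }\mathcal D)\ \ge\ I(U;\ n\text{ samples of }\mathcal Q).$$

Taking $\varepsilon=1/(100n)$ removes the tolerance assumption.

**Corollary 7.** *An identification problem that can be solved from $n$ STA documents with probability $0.99$ can be solved from $O(\ell n+\Lambda^2n^2)$ LDA documents with probability $0.9$. Conversely, $N$ LDA documents can be generated exactly from $\ell N$ STA documents.*

Topic reconstruction usually asks for an approximate answer. In Almanza *et al.* (2018), for example, the error is the largest $\ell_\infty$ distance between corresponding topics, under the best bijection. A plain vote is then inadequate, since the good answers may all be different. The next theorem votes on sets of answers instead, and works in any metric.

**Theorem 8** (Topic Reconstruction)**.** *Let the targets lie in a metric space. Suppose that an $\varepsilon$-tolerant STA algorithm finds the target within distance $\delta$ from $n$ documents, and let $L=n\ln(600\Lambda)$. Then, for every integer $r\ge1$, the target can be found within distance $(2r+3)\delta$, with probability $0.9$, from*

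$$O\big(nB\cdot r\,L^{1/r}\log L\big)$$

*LDA documents.*

For fixed $\ell,\theta,\varepsilon$, this gives error $O(\delta)$ from $O(n^{1+\gamma})$ documents for any constant $\gamma>0$. It also gives error $O(\delta\log n)$ from $O(n\log^2n)$ documents. An algorithm that succeeds with probability $0.99$ on clean STA documents is again covered by $\varepsilon=1/(100n)$.

### 4.1 More general models

The proofs of Theorems 5, 6 and 8 never use that a topic is the same at all positions. They hold verbatim if topic $\tau$ has its own distribution $T_{\tau,i}$ at each position $i$. This reduces the admixture model of population genetics (Pritchard *et al.*, 2000), with known $\theta$, to the model without admixture.

For fixed $\ell$ the Dirichlet distribution is not essential either. Let $p$ be a distribution on the partitions of $[\ell]$. The *partition model* $\mathcal D^p=\sum_\pi p(\pi)\prod_{J\in\pi}\mathcal S_J$ draws a partition and gives each block an independent topic. Call $p$ *full* if every partition has positive probability. By Lemma 2(b), every $\mathcal D^{(s)}$ is a full partition model, and so is $\mathcal Q$. Pitman–Yor admixtures are another example.

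**Theorem 9.** *For any two full distributions $p,p'$ there is a constant $C=C(p,p')$ such that Theorems 5 and 6 hold, for a suitable $\widehat{\mathcal Q}$, with $\mathcal D^p$, $\mathcal D^{p'}$ and $C$ in place of $\mathcal D$, $\mathcal Q$ and $B$.*

The statement is symmetric in $p$ and $p'$. So, for fixed $\ell,\theta,\varepsilon$, the sample complexity of every identification problem under LDA *equals* its $\varepsilon$-tolerant sample complexity under STA, up to a constant factor that does not depend on the problem. (The factor $4$ in the error probability is removed by a constant number of repetitions.)

## 5 Lower Bounds

**The dependence on $n$ and $\varepsilon$.** A rare pair of words is conspicuous in STA, but in LDA it is masked by the mixing of topics. This gives the first bound.

**Theorem 10.** *Fix $\ell$ and $\theta$. For all $0<\varepsilon\le10^{-3}$ and $v\ge1$ there is a class of symmetric two-topic models with the following properties. The topics can be identified from $n=\Theta(v/\varepsilon)$ STA documents, even under an arbitrary contaminating distribution of weight $\varepsilon$. Reconstructing them with $\ell_1$ error below $25\varepsilon$, with probability $0.9$, requires $\Omega(n/\varepsilon)$ LDA documents. For $v=1$ this is $\Omega(n^2)$.*

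**The dependence on the length.** A fraction $\Theta(\ell^{-\theta})$ of the permutations in Lemma 2(b), by weight, consist of one cycle. One might therefore guess an overhead of $\ell^{\theta}$, or of $\ell^{2\theta}$ after squaring. The true exponent is $4\theta$.

**Theorem 11.** *Fix $\theta>0$. For every sufficiently large $\ell$ and every $0<\varepsilon\le1/2$, there are two symmetric models and an $n$ such that an $\varepsilon$-tolerant STA algorithm distinguishes the models from $n$ documents, while distinguishing them with probability $0.9$ requires $\Omega(n\,\ell^{4\theta}/\varepsilon)$ LDA documents.*

**The number of calls.** A *black-box reduction* receives $N$ LDA documents and oracle access to a $(1/100)$-tolerant STA test that reads $n$ documents. It knows $\theta$, but is not told the class. It must answer correctly with probability $2/3$.

**Theorem 12.** *Let $\ell=2$, $K=10$ and $\alpha=1/10$. For every sufficiently large $n$ and every $N$, if $m$ is large enough, then every black-box reduction makes $\Omega(e^{n/5})$ calls in the worst case.*

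A procedure that converted the LDA documents into an actual STA corpus would need one call. So no such procedure exists with $N$ independent of $m$.

**Assessment.** As a statement about corpus size, the thesis that LDA reduces to STA holds for all identification problems, and for reconstruction up to logarithms. The rate (1) is optimal up to a constant for each fixed $\theta\ge1/4$, and up to the additive $\ell$ for smaller $\theta$. As a statement about running time, the thesis fails for black-box reductions that are independent of the vocabulary. Structured algorithms fare better. Since $\widehat{\mathcal Q}$ is supported on at most $B^\ell$ documents, a statistic that is a sum of terms involving $k$ documents each needs only $B^{\ell k}$ evaluations per term. We do not know whether the logarithmic losses in Theorem 8 are necessary.

## A Missing Proofs

### A.1 Proof of Lemma 2

Let $t_\tau=\sum_{i,w}T_\tau(w)x_{i,w}$, and let $q$ be the Dirichlet vector of topic proportions. Its moments are $\mathbf E\prod_\tau q_\tau^{n_\tau}=\prod_\tau(\alpha_\tau)_{n_\tau}/(\theta)_{\sum_\tau n_\tau}$. Also, $\mathbf E(\sum_\tau q_\tau t_\tau)^j=j!\sum_{|J|=j}\mathcal D_J$. By the multinomial theorem,

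$$F=\sum_j\frac{(\theta)_j}{j!}\,\mathbf E\Big(\sum_\tau q_\tau t_\tau\Big)^j=\prod_\tau\sum_{j}\frac{(\alpha_\tau)_j}{j!}\,t_\tau^j=\prod_\tau(1-t_\tau)^{-\alpha_\tau}.$$

Multiplying every $\alpha_\tau$ by $s$ gives the first identity. The second follows from $\log F=\sum_\tau\alpha_\tau\sum_{j\ge1}t_\tau^j/j$.

The coefficients of $\log F$ are nonnegative and $F^{\pm s}=\exp(\pm s\log F)$, which gives (a). Expanding $[\exp(\log F)]$ gives (b), because a set $J$ carries $(|J|-1)!$ cycles.

For (c), expand $[F^{2k}]$ as a product of $2k$ copies of $F$. This writes $\mathcal D^{(2k)}$ as a mixture of products $\mathcal D_{J_1}\cdots\mathcal D_{J_{2k}}$, where the $J_i$ partition $[\ell]$ and may be empty. The weights $\prod_i(\theta)_{|J_i|}/(2k\theta)_\ell$ are known. Draw the $J_i$, and fill each nonempty one from a fresh document. $\square$

### A.2 Proof of Lemma 3

We compute the decomposition of Hoeffding (1948) for (3). Let $H_i=G_i-F$, which has mean zero and no constant term. Let $e_j$ be the average of $\prod_{i\in I}H_i$ over the $j$-subsets $I$ of $[b]$. The average of $\prod_{i\in I}(G_i-1)$ over the $k$-subsets is then $\sum_{j=0}^k\binom kj(F-1)^{k-j}e_j$.

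Substitute this into (3). We may let $k$ run to infinity, since the terms with $k>\ell$ vanish. The terms with $j=0$ add up to $\log F$. For $j\ge1$, the coefficient of $e_j$ is

$$\sum_{k\ge j}\frac{(-1)^{k-1}}k\binom kj(F-1)^{k-j}=\frac{(-1)^{j-1}}j\sum_{k\ge j}\binom{k-1}{j-1}(1-F)^{k-j}=\frac{(-1)^{j-1}}jF^{-j}.$$

Therefore

$$\widehat{\mathcal S}=\mathcal S+\sum_{k=1}^\ell\frac{(-1)^{k-1}}{k\theta(\ell-1)!}\,[F^{-k}e_k].\tag{5}$$

The substitution $x_{i,w}\mapsto z_i$, where $z_i^2=0$, is a ring homomorphism. The total mass of $[P]$ is the coefficient of $z_1\cdots z_\ell$ in the image of $P$. Since $G_i$ and $F$ have the same image, $\widehat{\mathcal S}$ has mass one. Its mean is $\mathcal S$ by (5).

In (5), the terms belonging to two different subsets $I$ are uncorrelated, because some $H_i$ occurs in only one of them. Hence

$$\operatorname{Var}\langle f,\widehat{\mathcal S}\rangle=\sum_{k=1}^\ell\binom bk^{-1}\frac{\mathbf E\,\langle f,[F^{-k}H_1\cdots H_k]\rangle^2}{(k\theta(\ell-1)!)^2}.\tag{6}$$

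Let $\mathbf E_i$ denote averaging over $X^i$. The variable $\langle f,[F^{-k}H_1\cdots H_k]\rangle$ is the image of $\langle f,[F^{-k}G_1\cdots G_k]\rangle$ under the orthogonal projection $\prod_{i\le k}(\mathrm{Id}-\mathbf E_i)$. So it suffices to bound the second moment of the latter.

By Lemma 2(a), the absolute value of $[F^{-k}G_1\cdots G_k]$ is at most the nonnegative measure $\mu=[F^kG_1\cdots G_k]$. By the homomorphism above and (2), $\mu$ always has mass $(2k\theta)_\ell$. By independence and (2), its mean is $[F^{2k}]=(2k\theta)_\ell\,\mathcal D^{(2k)}$. The Cauchy–Schwarz inequality gives

$$\mathbf E\,\langle f,[F^{-k}G_1\cdots G_k]\rangle^2\le(2k\theta)_\ell\;\mathbf E\langle f^2,\mu\rangle=(2k\theta)_\ell^2\,\langle f^2,\mathcal D^{(2k)}\rangle .$$

Insert this into (6) and use $(2k\theta)_\ell/(k\theta(\ell-1)!)=2\Lambda_k$. $\square$

### A.3 Proof of Lemma 4

We first show that

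$$k\Lambda_k^{2/k}\le322\max\{\Lambda^2,\ell\}.\tag{7}$$

This is clear for $k=1$, so let $2\le k\le\ell$. The function $\varphi(x)=\ln(1+2\theta/x)$ is positive and decreasing. Thus $\frac1k\ln\Lambda_k=\frac1k\sum_{i<\ell}\varphi(i/k)\le\int_0^{\ell/k}\varphi$, and $\ln\Lambda\ge\int_1^\ell\varphi$. It follows that

$$\frac1k\ln\Lambda_k-\ln\Lambda\le\int_0^1\varphi-\int_{\ell/2}^{\ell}\varphi-\int_{\ell/k}^{\ell/2}\varphi .$$

The first integral is at most $\int_0^1\ln\frac{1+2\theta}x\,dx=\ln(1+2\theta)+1$. The second is at least $\frac\ell2\ln(1+2\theta/\ell)\ge\ln(1+\theta)$.

For the third, let $s=\min\{2\theta,1/2\}$. Then $\varphi(x)\ge\ln(1+s/x)\ge s/(x+1)$, so the integral is at least $s\ln\frac{\ell/2+1}{\ell/k+1}\ge s\ln(k/4)$.

Together these give $\Lambda_k^{1/k}\le2e\Lambda(4/k)^s\le4e\Lambda k^{-s}$, and hence $k\Lambda_k^{2/k}\le16e^2\Lambda^2k^{1-2s}$. If $\theta\ge1/4$, this equals $16e^2\Lambda^2$. Otherwise it is at most $16e^2(e\ell)^{4\theta}\ell^{1-4\theta}\le16e^3\ell$. This proves (7).

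Now let $\rho=k\Lambda_k^{2/k}/b$. By (7), $\rho\le1/4$. Bernoulli's inequality gives $\Lambda_k\le\Lambda^k$, so also $\rho\le k\varepsilon/1300$. Since $\binom bk\ge(b/k)^k$,

$$4\Lambda_k^2\binom bk^{-1}\le4\rho^k\le\frac{16k}{1300}\,\varepsilon\,4^{-k}\le\varepsilon\,2^{-k-1}.\qquad\square$$

### A.4 Proof of Theorem 5

The claims about mass and mean follow from Lemma 3 and independence.

Let $n=1$. Lemmas 3 and 4 give $\operatorname{Var}\langle f,\widehat{\mathcal S}\rangle\le\frac\varepsilon2\langle f^2,\mathcal R\rangle$. Subtracting a constant from $f$ does not change the left side, so it is at most $\frac\varepsilon2\operatorname{Var}_{\mathcal R}f$. As $Z$ is independent of $\widehat{\mathcal S}$ and $\varepsilon\le1/2$,

$$\operatorname{Var}\langle f,\widehat{\mathcal Q}\rangle\le\Big(\frac\varepsilon2+\varepsilon^2\Big)\operatorname{Var}_{\mathcal R}f\le\varepsilon\operatorname{Var}_{\mathcal R}f\le\operatorname{Var}_{\mathcal Q}f .$$

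The last step uses $\mathcal Q\ge\varepsilon\mathcal R$. Adding $\langle f,\mathcal Q\rangle^2$ to both sides proves the case $n=1$.

For $n>1$, let $g(d)=\langle f(d,\cdot),\widehat{\mathcal Q}_2\otimes\dots\otimes\widehat{\mathcal Q}_n\rangle$. This function is independent of $\widehat{\mathcal Q}_1$. By the case $n=1$ and induction,

$$\mathbf E\langle f,\widehat{\mathcal P}\rangle^2=\mathbf E\langle g,\widehat{\mathcal Q}_1\rangle^2\le\sum_d\mathcal Q(d)\,\mathbf E\,g(d)^2\le\langle f^2,\mathcal Q^{\otimes n}\rangle.\qquad\square$$

### A.5 Proofs of Theorem 6 and Corollary 7

We begin with (b). Fix the coins of $\mathcal A$, and apply Theorem 5 to each coordinate of $\mathcal A(\cdot)-\omega$ in an orthonormal basis. Since $\widehat{\mathcal P}$ has mass one, summing over the coordinates and averaging over the coins gives the claim.

For (a), represent the possible answers by orthonormal vectors. The mean squared error of $\mathcal A$ is then $2\beta$. By (b), the vector $V$ of vote totals has mean squared error at most $2\beta$. If $V_y\ge V_\omega$ for some $y\ne\omega$, its squared error is at least $(1-V_\omega)^2+V_y^2\ge1/2$. By Markov's inequality this has probability at most $4\beta$.

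For (c), we use Theorem 1 of Makur & Polyanskiy (2018). It says that one channel is less noisy than another, which is the inequality in (c), if and only if for every two input distributions the $\chi^2$-divergence between its outputs is at least that between the outputs of the other.

Take two priors on models. Let $P_0,P_1$ be the resulting laws of the LDA corpus together with the coins of the reduction. The coins are independent of the model and do not affect the divergence. Let $Q_0,Q_1$ be the laws of the contaminated STA corpus. For a function $f$, write $\hat f=\langle f,\widehat{\mathcal P}\rangle$. By Theorem 5,

$$1+\chi^2(Q_1\|Q_0)=\sup_f\big(2\mathbf E_{Q_1}f-\mathbf E_{Q_0}f^2\big)\le\sup_f\big(2\mathbf E_{P_1}\hat f-\mathbf E_{P_0}\hat f^2\big)\le1+\chi^2(P_1\|P_0).$$

For the corollary, let $\varepsilon=1/(100n)$. Then $\mathcal Q^{\otimes n}$ and $\mathcal S^{\otimes n}$ are within total variation distance $1/100$, so (a) applies with $\beta\le1/50$. The converse is Lemma 2(b). $\square$

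### A.6 Proof of Theorem 8

The proof combines reweighting of candidates with a ball-growing argument in the style of Awerbuch (1985).

Let $Y$ be the output of the STA algorithm $\mathcal A$ on $\mathcal Q^{\otimes n}$, and let $\mathrm{Ball}(c,\rho)$ be the closed ball of radius $\rho$ around $c$. A batch, with fresh coins for $\mathcal A$, *accepts* a set $E$ if $\widehat{\mathcal P}(\{\mathcal C:\mathcal A(\mathcal C)\in E\})\ge1/2$. For a set chosen independently of the batch, Theorem 5 and Markov's inequality give

$$\Pr[E\text{ accepted}]\le4\Pr[Y\in E],\qquad\Pr[E\text{ rejected}]\le4\Pr[Y\notin E].\tag{8}$$

In particular, a set containing $\mathrm{Ball}(\omega,\delta)$ is rejected with probability at most $0.08$. A set disjoint from that ball is accepted with probability at most $0.08$.

**1. A list of candidates.** By Lemma 2(b), $\mathcal D\ge\frac{\theta(\ell-1)!}{(\theta)_\ell}\mathcal S\ge\mathcal S/\Lambda$. So we may regard each LDA document as being a sample of $\mathcal S$ with probability $1/\Lambda$. By Chebyshev's inequality, $\lceil200n\Lambda\rceil$ documents include $n$ such samples with probability at least $0.99$.

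Draw $n$ documents from $\mathcal R$, and mark each index in $[n]$ independently with probability $\varepsilon$. For every $n$-subset of the $\lceil200n\Lambda\rceil$ documents, put the background documents in the marked places and run $\mathcal A$. This uses at most $nB$ documents and produces a list of at most $(201e\Lambda)^n\le e^L$ candidates. The subset formed by the first $n$ samples of $\mathcal S$ gives an input with law $\mathcal Q^{\otimes n}$. So with probability at least $0.97$ some candidate is within $\delta$ of $\omega$. We assume this from now on.

**2. Reweighting.** Set

$$\rho_i=(2i+1)\delta,\qquad\lambda=(L+2)^{1/r},\qquad s=2\lambda(r+1)\big(2+\ln(L+2)\big),$$

$$M=\lceil10s\rceil,\qquad\Gamma=1+\ln\big(80Mr(L+3)\big).$$

Start with the uniform distribution $\nu$ on the list, and perform $M$ rounds, each with a fresh batch. For integers $0\le i<r$ and $0\le a\le L+2$, let $W_{i,a}$ be the set of candidates $c$ for which the batch accepts

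$$E_{i,a,c}=\big\{y\in\mathrm{Ball}(c,\rho_i+\delta):\ \nu(\mathrm{Ball}(y,\rho_i+\delta))\le e^{-a}\big\}.$$

Let $\bar\nu$ be the average over $(i,a)$ of the conditional distributions $\nu(\cdot\mid W_{i,a})$, using $\nu$ itself when $W_{i,a}$ is empty. The round replaces $\nu$ by $(1-1/M)\nu+\bar\nu/M$.

Let $h_i=-\ln\nu(\mathrm{Ball}(\omega,\rho_i))$, so that $h_0\ge\dots\ge h_r$. A round increases each $h_i$ by at most $2/M$, so $h_0\le L+2$ throughout.

Suppose that $h_r\ge2\Gamma$ at the start of a round. Since $\lambda^r=L+2$, some $i<r$ has $h_{i+1}\ge h_i/\lambda$. Take this $i$ and $a=\lfloor h_{i+1}\rfloor$. We make two observations.

- By (8), $\mathbf E\,\nu(W_{i,a})\le4\sum_c\nu(c)\Pr[Y\in E_{i,a,c}]\le4e^{-a}$. The last step holds because, for each $y$, the candidates $c$ with $y\in E_{i,a,c}$ have total weight at most $e^{-a}$. So $\nu(W_{i,a})\le40e^{-a}$ with probability at least $0.9$.
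- If $y\in\mathrm{Ball}(\omega,\delta)$, then $\mathrm{Ball}(y,\rho_i+\delta)\subseteq\mathrm{Ball}(\omega,\rho_{i+1})$. Hence $E_{i,a,c}\supseteq\mathrm{Ball}(\omega,\delta)$ for every $c\in\mathrm{Ball}(\omega,\rho_i)$. By (8) and Markov's inequality, $W_{i,a}$ contains half of the weight of $\mathrm{Ball}(\omega,\rho_i)$ with probability at least $0.84$.

When both events occur, the new weight of $\mathrm{Ball}(\omega,\rho_i)$ is at least $e^{a-h_i}/(80Mr(L+3))$. The new value of $h_i$ is then at most

$$h_i-h_{i+1}+\Gamma\le h_i-\frac{h_{i+1}}2\le\Big(1-\frac1{2\lambda}\Big)h_i .$$

Call a round *good* if both events occur, or if it starts with $h_r<2\Gamma$. Given the past, a round is good with probability more than $1/2$. By Hoeffding's inequality, more than $s$ rounds are good with probability at least $0.99$.

In that case $h_r<2\Gamma$ at some time. Otherwise, $\sum_{i=0}^r\ln h_i$ would stay nonnegative. But this sum starts at no more than $(r+1)\ln L$, its terms gain at most $2(r+1)$ in total, and one term loses at least $1/(2\lambda)$ in each good round. This contradicts the choice of $s$. Consequently $h_r<2\Gamma+2$ after the last round.

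**3. Selection.** Draw $M'=\lceil5e^{2\Gamma+2}\rceil$ candidates from $\nu$. With probability at least $0.99$, one of them is within $\rho_r$ of $\omega$. Take $\lceil3\ln(100M')\rceil$ fresh batches, and return a drawn candidate $c$ for which most of them accept $\mathrm{Ball}(c,\rho_r+\delta)$.

By Hoeffding's inequality and a union bound, with probability at least $0.99$ every such ball that contains $\mathrm{Ball}(\omega,\delta)$ wins its vote, and every such ball disjoint from it loses. Then a candidate is returned, and it is within $\rho_r+2\delta=(2r+3)\delta$ of $\omega$.

The total failure probability is at most $0.06$. The number of batches is $1+M+O(\Gamma)=O(rL^{1/r}\log L)$. $\square$

### A.7 Proof of Theorem 9

The marginal $\mathcal D^p_J$ is a positive multiple of $\mathcal S_J$, plus a linear combination of products $\prod_I\mathcal S_I$ over partitions of $J$ into smaller sets. By induction on $|J|$, each $\mathcal S_J$ is a linear combination of products $\prod_I\mathcal D^p_I$ over partitions of $J$. Hence

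$$\mathcal D^{p'}=\sum_\pi c_\pi\mathcal E_\pi,\qquad\mathcal E_\pi=\prod_{I\in\pi}\mathcal D^p_I,$$

where $\pi$ ranges over the partitions of $[\ell]$. The $c_\pi$ depend only on $p,p'$, and they sum to one.

Each $\mathcal E_\pi$ can be sampled from at most $\ell$ documents of $\mathcal D^p$. It is itself a partition model, so $\mathcal E_\pi\le\mathcal D^{p'}/\min p'$. Let $\widehat{\mathcal E}_\pi$ be the empirical distribution of $u$ fresh samples of $\mathcal E_\pi$, and let $\widehat{\mathcal Q}=\sum_\pi c_\pi\widehat{\mathcal E}_\pi$. This measure has mass one and mean $\mathcal D^{p'}$, and

$$\operatorname{Var}\langle f,\widehat{\mathcal Q}\rangle\le\frac{\sum_\pi c_\pi^2}{u\min p'}\operatorname{Var}_{\mathcal D^{p'}}f .$$

Choose $u$ so that the fraction is at most one. This is the case $n=1$ of Theorem 5, which is all that the remaining arguments for Theorems 5 and 6 use. $\square$

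### A.8 Proof of Theorem 10

Let $\eta=100\varepsilon\le1/10$ and $\mathcal V=\{w_0\}\cup W$ with $|W|=2v$. Write $u_H$ for the uniform distribution on a set $H$. By the Gilbert–Varshamov argument, there is a family of at least $\max\{2,e^{\Omega(v)}\}$ subsets $H\subset W$ of size $v$ whose pairwise intersections have size at most $3v/4$. The model of $H$ has topics

$$T_1=(1-\eta)\delta_{w_0}+\eta\,u_H,\qquad T_2=(1+\eta)u_W-\eta\,u_H .$$

The first topics of two different models are at $\ell_1$ distance at least $\eta/2$. A first topic and a second topic are at distance more than $1$. So reconstruction with error below $\eta/4=25\varepsilon$ identifies $H$.

Consider STA with any contamination of weight $\varepsilon$. The first two words fall in $\{w_0\}\times H$ with probability at least $(1-\varepsilon)(1-\eta)\eta/2\ge0.44\eta$. For another set $H'$ of the family, they fall in $\{w_0\}\times H'$ with probability at most $3\eta/8+\varepsilon\le0.39\eta$. By the Chernoff bound and a union bound over at most $4^v$ sets, the set with the largest count is $H$ with probability $0.99$, for a suitable $n=\Theta(v/\varepsilon)$.

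Now consider LDA. The average topic $\bar u=(\delta_{w_0}+u_W)/2$ does not depend on $H$. The identity permutation in Lemma 2(b) gives $\mathcal D\ge\frac{\theta^\ell}{(\theta)_\ell}\bar u^{\otimes\ell}$. Pointwise, each topic is at most $3\bar u$, and changing $H$ changes it by at most $4\eta\bar u$. So the LDA distributions of two models differ pointwise by at most $4\ell\,3^{\ell-1}\eta\,\bar u^{\otimes\ell}$.

Their $\chi^2$-divergence, and hence their KL divergence, is therefore $O(\eta^2)$. By Fano's inequality, or Pinsker's when $v$ is bounded, identifying $H$ requires $\Omega(v/\eta^2)=\Omega(n/\varepsilon)$ documents. $\square$

### A.9 Proof of Theorem 11

Constants in this proof depend only on $\theta$, except in terms $O(t^2)$. We allow unequal Dirichlet parameters until the last step. Let $\sigma(d)$ be $-1$ raised to the number of distinct words of $d$.

The formulas (2) make sense for all permutation-invariant signed measures of mass one. They define polynomial maps $\Phi:\mathcal S\mapsto\mathcal D$ and $\Psi:\mathcal D\mapsto\mathcal S$ of this affine space into itself, and $\Psi\circ\Phi$ fixes every STA distribution. For a given model, consider the direction $h=(\sigma-\langle\sigma,\mathcal D\rangle)\,\mathcal D$. Differentiating $\log F$ gives

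$$\Delta:=\langle\sigma,\Psi'(\mathcal D)h\rangle=\frac1{\theta(\ell-1)!}\sum_{J\ne\emptyset}(\theta)_{|J|}\,\langle\sigma,[h_JF^{-1}]\rangle .$$

**1. A model with $\Delta=\Omega(\ell^{2\theta})$.** Take the $m$ point masses as topics, with equal weights, and let $m\to\infty$.

Let $|J|=j$. The part of $F^{-1}$ on the positions outside $J$ is $\sum_\pi(-\theta)^{c(\pi)}\prod_I\mathcal S_I$, where $\pi$ ranges over the permutations of those positions and $I$ over the cycles of $\pi$. With probability $1-o(1)$, each cycle contributes one new word. The resulting sign of $\sigma$ cancels $(-1)^{c(\pi)}$. Thus

$$\langle\sigma,[h_JF^{-1}]\rangle=(\theta)_{\ell-j}\operatorname{Cov}_{\mathcal D}(\sigma,\sigma_j)+o(1),$$

where $\sigma_j$ is $\sigma$ applied to the first $j$ words.

In the limit, the events that word $i+1$ is new are independent and have probabilities $\theta/(\theta+i)$. Put $\gamma_i=(i-\theta)/(i+\theta)$ and $a_j=(\theta)_j/j!=\Theta((j+1)^{\theta-1})$. Then

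$$\lim_{m\to\infty}\Delta=\frac\ell\theta\sum_{j=1}^\ell a_j\,a_{\ell-j}\Big(1-\prod_{i=1}^{j-1}\gamma_i^2\Big)\prod_{i=j}^{\ell-1}\gamma_i .$$

The terms with $j>\theta$ are nonnegative. Those with $j\le\theta$ contribute $O(\ell^\theta)$ in absolute value. For $j\ge\ell/2$ and large $\ell$, the last two factors have product at least $(1-\gamma_1^2)(1-4\theta/\ell)^{\ell/2}=\Omega(1)$. Since $\sum_{j\ge\ell/2}a_ja_{\ell-j}=\Omega(\ell^{2\theta-1})$, the limit is $\Omega(\ell^{2\theta})$. Fix $m$ so large that $\Delta=\Omega(\ell^{2\theta})$.

**2. A second model.** Add finitely many topics whose $\ell$-th tensor powers span the permutation-invariant measures. Give them positive weights, with total at most $\varepsilon$ and so small that $\Delta=\Omega(\ell^{2\theta})$ still holds, by continuity. From now on $\mathcal S,\mathcal D,h$ refer to this model.

Every point of the affine space near $\mathcal S$ is an STA distribution, obtained by adjusting the weights. Hence $\Psi'(\mathcal D)$ is the inverse of $\Phi'(\mathcal S)$. For small $t>0$, take a model with $\mathcal S_t=\mathcal S+t\,\Psi'(\mathcal D)h$. Its LDA distribution is $\mathcal D_t=\mathcal D+th+O(t^2)$.

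Now $\mathcal D$ has full support, and $\sum_dh(d)^2/\mathcal D(d)=\operatorname{Var}_{\mathcal D}\sigma\le1$. So for small $t$ we have $\chi^2(\mathcal D_t\|\mathcal D)\le2t^2$ and $\|\mathcal D_t-\mathcal D\|_1\le2t$. Distinguishing the two models therefore requires $\Omega(1/t^2)$ LDA documents.

**3. The STA test.** By Lemma 2(c), $\|\mathcal R_t-\mathcal R\|_1\le\sum_k2^{-k}\cdot2k\cdot2t=8t$. For large $\ell$ it follows that

$$g:=\langle\sigma,\mathcal Q_t-\mathcal Q\rangle\ge t(\Delta/2-8)=\Omega(t\,\ell^{2\theta}).$$

A point-mass topic always produces $\sigma=-1$. So for small $t$ the event $\sigma=1$ has probability at most $3\varepsilon$ under both $\mathcal Q$ and $\mathcal Q_t$, and $\sigma$ has variance at most $12\varepsilon$.

By Chebyshev's inequality, thresholding the average of $\sigma$ over $n=\lceil4800\,\varepsilon/g^2\rceil$ documents errs with probability at most $1/100$. For small $t$ we have $n=O(\varepsilon/g^2)$, and so $1/t^2=\Omega(n\ell^{4\theta}/\varepsilon)$.

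**4. Symmetry.** Splitting a topic into copies, and dividing its Dirichlet parameter among them, changes none of $\mathcal S,\mathcal D,\mathcal R$. Approximate the weights of both models by multiples of $1/K$, split accordingly, and perturb the copies to make them distinct. For large $K$ and small perturbations, the test errs with probability at most $1/50$ and the $\chi^2$-divergence is at most $3t^2$. $\square$

### A.10 Proof of Theorem 12

Choose two independent uniformly random colorings $\kappa_0,\kappa_1:\mathcal V\to\mathbf Z_{10}$. The topics of model $y\in\{0,1\}$ are the uniform distributions on the color classes of $\kappa_y$.

Let $s=\lceil0.9n\rceil$. A corpus of $n$ documents *certifies* $y$ if some $s$ of its documents consist of $2s$ distinct words and are each monochromatic under $\kappa_y$. The test $\mathcal A$ returns $y$ if its input certifies $y$ and not $1-y$. Otherwise it returns $0$. (Thus it returns $0$ whenever nothing is certified.)

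As $m\to\infty$, with probability $1-o(1)$ each class of $\kappa_0$ meets each class of $\kappa_1$ in $(1+o(1))m/100$ words. An STA document of model $y$ is then always monochromatic under $\kappa_y$, and is monochromatic under $\kappa_{1-y}$ with probability $0.1+o(1)$. Repeated words have probability $o(1)$. By the Chernoff bound, $\mathcal A$ is $(1/100)$-tolerant for large $n$.

Draw $y$ uniformly, and draw $N$ LDA documents from model $y$. Compare this with the following ideal experiment. The corpus consists of $2N$ distinct uniformly random words, independent of $y$. The $\kappa_y$-colors of the two words of each document are drawn like LDA topic assignments, independently across documents. All other colors are independent and uniform.

On outcomes of the ideal experiment, the likelihood ratio of the real experiment to the ideal one is

$$\frac{m(m-1)\cdots(m-2N+1)}{\prod_w10\,|\kappa_y^{-1}(\kappa_y(w))|},$$

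where $w$ ranges over the words of the corpus. This tends to one in probability. So the two experiments are at total variation distance $o(1)$, and we may analyze the ideal one.

Fix $y$, the corpus, and $s$ disjoint pairs of words. We claim that all the pairs are monochromatic under $\kappa_y$ with probability at most $0.55^s$.

Pairs that are documents of the corpus are monochromatic independently, each with probability $(1+\alpha)/(1+\theta)=0.55$. Let $s'$ be the number of other pairs. They are the edges of a loopless multigraph of maximum degree two, whose vertices are the documents and the words outside the corpus. This multigraph contains a forest with at least $s'/2$ edges.

Condition on the color difference within each document. The colors at each vertex are then shifted by an independent uniform element of $\mathbf Z_{10}$. So all edges of the forest are monochromatic with probability at most $10^{-s'/2}\le0.55^{s'}$. This proves the claim. Under $\kappa_{1-y}$ the corresponding probability is $10^{-s}$.

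By a union bound, a fixed query certifies something with probability at most $2\binom ns0.55^s\le2e^{-n/5}$.

Now fix the corpus and the coins of a reduction that makes at most $q$ calls. Follow the execution in which every call returns $0$. Its queries are fixed, and its answer is independent of $y$. The actual execution departs from it with probability at most $2qe^{-n/5}$. So the reduction is correct with probability at most $1/2+2qe^{-n/5}+o(1)$, and this forces $q=\Omega(e^{n/5})$. $\square$
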